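# Which Black Boxes Pay for Their Variance? Minimax Risk of Trees and Shallow Networks in the Partial Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial linear model, the worst black-box learner contributes the square of its stochastic error to the minimax error for the linear coefficient. For a learner of size $k$, this is about $k/n$. We ask whether trees and neural networks really pay this price, and whether the usual normalization to uniform covariates matters. Observations and functions are bounded throughout.

For tree ensembles in fixed dimension with uniform covariates, the price is only $(k/n^2)^{1/3}$. We determine the minimax rate, up to logarithms, for arbitrary sizes and approximation errors of the two learners. If the covariate law is arbitrary and unknown, and $N$ covariate vectors are observed in total, the price for equal budgets is $(k/n^2)^{1/3}+k/N$, up to a factor $n^{o(1)}$. Thus trees are worst-case learners without unlabeled data, but not with enough of it. In contrast, one-hidden-layer ReLU networks pay the worst-case price up to logarithms already for two uniform covariates. So do trees with $(\log_2 n)^2$ covariates.

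**Keywords:** Double machine learning; Minimax optimality; Partial linear model; Regression trees; Unlabeled data

## 1. Introduction

Consider $2n$ independent copies of $(X,T,Y)\in[0,1]^d\times\mathbb R\times\mathbb R$ satisfying

$$
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, &\mathbb E[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, &\mathbb E[\varepsilon_T\mid X]&=0.
\end{aligned}\tag{1}
$$

The target is $\beta$. Each nuisance $q\in\{\mu,\pi\}$ comes with a learner, that is, a function class $\mathcal G_q$. Its *approximation error* $a_q$ bounds the $L_2$ distance from $q$ to $\mathcal G_q$. Its *stochastic error* $s_q$ is the critical radius of the local Rademacher complexity of $\mathcal G_q-\mathcal G_q$.

Gu (2025) took $X$ to be uniform and asked for the minimax risk under the worst learners with given errors. When the four budgets tend to zero, the root mean squared risk is now known to have order $n^{-1/2}+\Phi(a,s)$ (Gu, 2026; Hu and Simchi-Levi, 2026), where

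$$
\Phi(a,s)=a_\mu a_\pi+\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}.\tag{2}
$$

A worst case over learners does not say what happens for the learner one actually uses. In fixed dimension, trees with $k$ leaves and shallow networks with $k$ units both have stochastic error at most $\sqrt{k/n}$, up to logarithms, so (2) treats them alike.

**Question 1** *Do trees and neural networks pay the price (2) for their variance? Does the answer depend on knowing the law of $X$?*

### 1.1. Previous results

**Generic learners.** Double machine learning (Chernozhukov et al., 2018) has error $n^{-1/2}+(a_\mu+s_\mu)(a_\pi+s_\pi)$. Balakrishnan et al. (2023) showed that products of approximation errors are unavoidable. Gu et al. (2026) and Gu (2026) removed mixed terms by adversarial calibration, and the estimator of Gu (2026) does not use the covariate law. Hu and Simchi-Levi (2026) completed the lower bound using orthogonal code functions.

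**Linear and sparse bases.** A fixed basis of size $k=o(n)$ costs nothing beyond $n^{-1/2}$ (Donald and Newey, 1994). With a known covariate law, a basis of any size costs $\sqrt k/n$ (Robins et al., 2008). Sparse combinations from a large orthonormal dictionary pay the full squared stochastic error (Gu, 2026).

**The covariate law.** Knowing the design changes what can be estimated in linear models with more variables than observations (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). For its role with Hölder nuisances, see Robins et al. (2008) and McClean et al. (2024).

**Summary.** These results give learners whose variance is free and learners whose variance is as costly as possible. To our knowledge, they do not place trees or shallow networks between the two.

### 1.2. Gap and significance

Suppose both learners have size $k\le n$ and approximation error $a$. The table shows the term added to $n^{-1/2}+a^2$ in the minimax error, ignoring factors $n^{o(1)}$.

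| Learner | Covariate law | Price of variance |
|---|---|---|
| Trees, fixed $d$ | uniform | $(k/n^2)^{1/3}$ |
| Trees, fixed $d$ | arbitrary and unknown, $N\ge 2n$ covariate vectors observed | $(k/n^2)^{1/3}+k/N$ |
| Shallow ReLU networks, $d\ge2$ | uniform | at least $k/n$ |
| Trees, $d\ge(\log_2n)^2$ | uniform | at least $k/n$ |

(a) For trees, the optimal structure-agnostic rate can be improved polynomially. In the first row, with $a=0$ and $k=n^{3/4}$, the error is $n^{-5/12}$ rather than $n^{-1/4}$. With $k=n$, where (2) gives nothing, it is $n^{-1/3}$. The improvement concerns rates slower than $n^{-1/2}$; the root-$n$ threshold does not move.

(b) Uniformity of $X$ is harmless for the worst learner, but not for trees. If even one marginal is unrestricted and there are no unlabeled data, the improvement disappears.

(c) Unlabeled covariates can replace labeled observations in paying for the variance of trees. They help until $N$ reaches about $(kn)^{2/3}$.

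(d) No amount of unlabeled data does this for shallow networks. Learners with the same budgets can therefore have polynomially different risks.

## 2. A formal statement

A *box* is a product of $d$ intervals. We use three classes, each restricted to functions bounded by 3 on $[0,1]^d$:

- $\mathsf T_k$: axis-parallel decision trees with at most $k$ leaves and constant leaf values;
- $\mathsf B_k$: linear combinations of at most $k$ box indicators;
- $\mathsf N_k$: networks $\sum_{j\le k}c_j(w_j^\top x+b_j)_+$.

A *tree learner of size $k$* is any class $\mathcal G$ with $\mathsf T_k\subseteq\mathcal G\subseteq\operatorname{conv}\mathsf B_k$. This covers single trees, boosted sums with $k$ leaves in total, and forests that average any number of $k$-leaf trees.

Fix $a_\mu,a_\pi\in[0,1]$ and $n\ge2$. Let $\mathcal P_\nu$ contain the laws (1) such that

$$
X\sim\nu,\qquad |\beta|,|T|,|Y|,\|\mu\|_\infty,\|\pi\|_\infty\le3,\qquad \mathbb E[\varepsilon_T^2\mid X]\ge1/3,
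$$

and each nuisance $q$ lies within $a_q$ of a member of $\mathcal G_q$ in $L_2(\nu)$. Define

$$
\mathfrak r=\inf_{\hat\theta}\sup_{\mathcal P_{\rm unif}}\big(\mathbb E|\hat\theta-\beta|^2\big)^{1/2},
\qquad
\mathfrak r_N=\inf_{\hat\theta}\sup_\nu\sup_{\mathcal P_\nu}\big(\mathbb E|\hat\theta-\beta|^2\big)^{1/2}.
$$

Thus $\mathfrak r^2$ is the inner minimax risk in equation (8) of Gu (2025). In $\mathfrak r_N$, the estimator also receives $N-2n\ge0$ independent unlabeled draws from $\nu$.

For learners of sizes $k_\mu,k_\pi$, put

$$
s_q(D)=1\wedge\sqrt{k_q/D},\qquad \Phi_D=\Phi(a,s(D)).
$$

This is the worst-case price that the learners would pay with $D$ observations. The first theorem says that trees can be treated as though there were $D$ observations, for any $D\ge n$, at an extra cost $\sqrt D/n$. Constants depend only on their subscripts.

**Theorem 1** *For tree learners of sizes $k_\mu,k_\pi$, let $\rho=\min_{D\ge n}\{\sqrt D/n+\Phi_D\}$, the minimum being over integers. Then*

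$$
c\,\rho\le\mathfrak r\le C_d(\log n)^{d-1}\rho .
$$

For equal budgets, $\rho\asymp1\wedge\{n^{-1/2}+a^2+(k/n^2)^{1/3}\}$. When the covariate law is unknown, $D$ is essentially limited to $N$.

**Theorem 2** *Consider tree learners with $k_\mu=k_\pi=k$ and $a_\mu=a_\pi=a$, and let*

$$
\rho_N=1\wedge\Big\{\frac1{\sqrt n}+a^2+\Big(\frac{k}{n^2}\Big)^{1/3}+\frac kN\Big\}.
$$

*For every $\epsilon>0$ and $N\ge2n$,*

$$
c_\epsilon n^{-\epsilon}\rho_N\le\mathfrak r_N\le C_d(\log n)^{3d}\rho_N .
$$

*The lower bound holds even if $\nu$ must have a density and independent coordinates, all but the first being uniform.*

**Theorem 3** *(i) If $d\ge2$ and $\mathcal G_q\supseteq\mathsf N_{k_q}$ for both $q$, then $\mathfrak r\ge c\{n^{-1/2}+\Phi_n/\log^3n\}$.*

*(ii) If $d\ge(\log_2n)^2$ and $\mathcal G_q\supseteq\mathsf T_{k_q}$ for both $q$, then $\mathfrak r\ge c\{n^{-1/2}+\Phi_n\}$.*

Standard counting bounds give $\mathsf B_k$ and $\mathsf N_k$ stochastic error at most $\sqrt{kd/n}$, up to logarithms; for networks, see Bartlett et al. (2019). By (2), Theorem 3 is therefore sharp up to logarithms for these classes when $d$ is polylogarithmic and the budgets tend to zero.

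Two cases are not settled here: unequal budgets in Theorem 2, and unknown densities that are bounded above and below. The densities in our lower bound satisfy no uniform bound.

## 3. Proofs of the upper bounds

In this section, constants may depend on $d$. Write $U=Y-\beta T$. Then $|U|\le12$, $\mathbb E[U\mid X]=\mu(X)$ and $\mathbb E[TU\mid X]=\pi(X)\mu(X)$.

Both estimators have the form $Q(T,Y)/Q(T,T)$ for a bilinear statistic $Q$. We clip the ratio to $[-3,3]$ and return zero if the denominator vanishes. The error is at most $12|Q(T,U)|$ when $Q(T,T)\ge1/12$, and at most 6 always.

Suppose $\mathbb EQ(T,T)\ge1/6$, and that $Q(T,T)$ and $Q(T,U)$ have variance at most $v$. Chebyshev's inequality then gives

$$
\mathbb E|\hat\theta-\beta|^2\lesssim v+\{\mathbb EQ(T,U)\}^2.\tag{3}
$$

The same argument applies conditionally on the covariates.

### 3.1. Uniform covariates

We use the second-order estimator of Robins et al. (2008) on a hyperbolic cross of Haar functions. The key is to bound the residual of a tree in $L_1$ as well as in $L_2$.

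In one dimension, level 0 is the constant function, and level $j\ge1$ consists of the Haar wavelets supported on dyadic intervals of length $2^{1-j}$. For $\mathbf j\in\{0,1,\dots\}^d$, let $\Delta_{\mathbf j}$ be the projection onto tensor products with these levels, and put $|\mathbf j|=\sum_i j_i$.

An interval indicator has at most two nonzero coefficients per level. Hence $g\in\mathsf B_k$ has at most $2^dk$ nonzero coefficients at level $\mathbf j$. The basis functions at this level have disjoint supports of volume at most $2^{d-|\mathbf j|}$, and constant modulus on their supports. It follows that $|\Delta_{\mathbf j}g|\le3$, and that $\Delta_{\mathbf j}g$ vanishes outside a set of volume $4^dk2^{-|\mathbf j|}$.

Let $D$ attain the minimum in $\rho$. Since $\rho\le4$, we have $D\le16n^2$. Put $L=\lceil\log_2D\rceil$ and $\Pi=\sum_{|\mathbf j|\le L}\Delta_{\mathbf j}$. Summing over levels gives

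$$
\operatorname{rank}\Pi\lesssim DL^{d-1},\qquad
\|g-\Pi g\|_1+\|g-\Pi g\|_2^2\lesssim L^{d-1}k/D.\tag{4}
$$

By convexity, the second bound extends to $g\in\operatorname{conv}\mathsf B_k$.

Let $K$ be the kernel of $\Pi$, and set

$$
Q(T,U)=\frac1{2n}\sum_iT_iU_i-\frac1{2n(2n-1)}\sum_{i\ne j}T_iK(X_i,X_j)U_j .
$$

Then $\mathbb EQ(T,T)=\mathbb ET^2-\|\Pi\pi\|_2^2\ge1/3$. The projection $\Pi$ is an $L_2$ contraction, and $\mathbb EK(X_1,X_2)^2=\operatorname{rank}\Pi$. Hoeffding's decomposition therefore gives $v\lesssim1/n+DL^{d-1}/n^2$.

Choose $g_q\in\mathcal G_q$ within $a_q$ of $q$, and write $s_q=s_q(D)$. Then

$$
\begin{aligned}
|\mathbb EQ(T,U)|&=|\langle\mu,(I-\Pi)\pi\rangle|\\
&\le3\|(I-\Pi)g_\mu\|_1+a_\mu\{a_\pi+\|(I-\Pi)g_\pi\|_2\}\\
&\lesssim L^{d-1}(s_\mu^2+a_\mu a_\pi+a_\mu s_\pi).
\end{aligned}
$$

We used (4) when $k_q\le D$, and $\|(I-\Pi)g_q\|_2\le3$ otherwise. The same bound holds with $\mu$ and $\pi$ exchanged. The bias is thus $O(L^{d-1}\Phi_D)$, and (3) proves the upper bound in Theorem 1. ∎

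### 3.2. Unknown covariate law

We replace the Haar system by a space built from the observed covariates, using the range trees of Bentley (1979). Let $\Lambda=1+\lceil\log_2N\rceil$.

**Lemma 4** *Let $S$ be a list of points of $[0,1]^d$, and let $m$ be an integer with $1\le m\le|S|\le N$. There is a subspace $V\subseteq\mathbb R^S$ with $\dim V\le\Lambda^d|S|/m$ and the following property. If $g$ is a linear combination of $k$ box indicators and $|g|\le B$ on the cube, then some $\tilde g\in V$ satisfies*

$$
\sum_{x\in S}|g(x)-\tilde g(x)|\le(16\Lambda)^dBkm,\qquad \max_S|\tilde g|\le(2\Lambda)^dB .
$$

**Proof.** We use induction on $d$. For $d=0$, take the constants.

For $d\ge1$, sort $S$ by the first coordinate, breaking ties by position in the list. Repeatedly split every run of at least $2m$ points into two nearly equal runs. This gives a binary tree with at most $\Lambda$ levels, whose leaves have between $m$ and $2m$ points.

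Let $z_I$ be the smallest first coordinate in node $I$, and write $x=(x_1,x')$. Put $h_I(x')=g(z_I,x')$ at the root, and

$$
h_I(x')=g(z_I,x')-g(z_{{\rm parent}(I)},x')
$$

at other nodes. For a point $x$ in the leaf $I_*$, telescoping gives

$$
g(x)=\sum_{I\ni x}h_I(x')+\{g(x)-g(z_{I_*},x')\}.\tag{5}
$$

Say that a box *cuts* a node if the indicator of its first side is not constant on the node. A box cuts at most two members of any family of disjoint nodes. So the last term of (5) is nonzero on at most $2k$ leaves, and its absolute values sum to at most $8Bkm$.

Each $h_I$ is bounded by $2B$. Away from the root, it involves only boxes that cut the parent of $I$. Thus $h_I$ is a combination of $k_I$ boxes in dimension $d-1$, where $\sum_Ik_I\le4k\Lambda$.

Apply the induction hypothesis in each node. Extend the resulting spaces and approximants by zero outside their nodes, and add them. Every point lies in at most $\Lambda$ nodes, which gives the bounds on the dimension and the maximum. The total error is at most

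$$
\{8+8\Lambda(16\Lambda)^{d-1}\}Bkm\le(16\Lambda)^dBkm. \qquad ∎
$$

We may assume $k\le n^2$ and that $n$ is large in terms of $d$, since otherwise the upper bound is trivial. Discarding covariates, we may also assume $N\le2n^2$; this changes $\rho_N$ by at most a constant factor.

Apply Lemma 4 to all $N$ covariate vectors, with

$$
D=n\vee\{N\wedge(kn)^{2/3}\},\qquad m=\lceil2\Lambda^dN/D\rceil .
$$

Then $\dim V\le D/2\le N/2$. Let $M$ be the orthogonal projection of $\mathbb R^N$ onto $V^\perp$, and identify functions with their vectors of values. Multiplying the two bounds of Lemma 4 and using convexity gives

$$
\|Mg\|^2/N\lesssim\Lambda^{3d}k/D\qquad\text{for all }g\in\operatorname{conv}\mathsf B_k.\tag{6}
$$

If all $N$ points were labeled, we would use the least squares coefficient $T^\top MY/T^\top MT$. We estimate its numerator and denominator by inverse probability weighting (Horvitz and Thompson, 1952).

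Put $p=n/N$. Keep the labels of a $\mathrm{Binomial}(N,p)$ number of points, and randomly permute all the points before constructing $V$. The binomial count exceeds $2n$ with probability at most $1/n$, and in that case we return zero. At a cost $O(1/n)$ in mean squared error, we may therefore analyze the experiment in which the label indicators $R_i$ are independent $\mathrm{Bernoulli}(p)$ variables, independent of the data. Set

$$
Q(T,U)=\frac1N\Big\{\sum_iM_{ii}\frac{R_iT_iU_i}{p}+\sum_{i\ne j}M_{ij}\frac{R_iT_i}{p}\frac{R_jU_j}{p}\Big\}.
$$

Conditionally on the covariates,

$$
\mathbb EQ(T,U)=\frac{\pi^\top M\mu}N,\qquad
\mathbb EQ(T,T)\ge\frac{\pi^\top M\pi+\operatorname{tr}(M)/3}{N}\ge\frac16 .
$$

The diagonal part of $Q(T,U)$ has variance $O(1/(Np))=O(1/n)$. The off-diagonal part $M^\circ$ of $M$ satisfies $\|M^\circ\|_{\rm op}\le2$ and $\|M^\circ\|_F^2\le\dim V$.

Center the variables $R_iT_i/p$ and $R_iU_i/p$, whose variances are $O(1/p)$. The resulting linear terms have variance

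$$
O\Big(\frac{\|M^\circ\mu\|^2+\|M^\circ\pi\|^2}{N^2p}\Big)=O(1/n).
$$

The centered bilinear term has variance $O(\|M^\circ\|_F^2/(Np)^2)=O(D/n^2)$. The same bounds hold for $Q(T,T)$.

Finally, the empirical mean of $(q-g_q)^2$ has second moment $O(a^4+1/N)$. Combining this with (3), (6) and the Cauchy–Schwarz inequality yields

$$
\mathfrak r_N\lesssim\sqrt D/n+a^2+\Lambda^{3d}k/D\lesssim(\log n)^{3d}\rho_N. \qquad ∎
$$

## 4. Proofs of the lower bounds

All constructions have $T,Y\in\{-1,1\}$. Given functions $\pi,\ell$ bounded by $1/2$ and a number $|\beta|\le1/4$, put $\mu=\ell-\beta\pi$ and

$$
\begin{aligned}
4\,\mathbb P(T=t,Y=y\mid X)&=(1+t\pi)\{1+y(\beta t+\mu)\}\\
&=1+t\pi+y\ell+ty\,\omega,\qquad \omega=\pi\ell+\beta(1-\pi^2).
\end{aligned}\tag{7}
$$

This law satisfies (1) and the boundedness and variance conditions. Taking $\pi=\ell=0$ and $\beta\in\{0,1/(4\sqrt n)\}$ gives the usual bound $\mathfrak r\gtrsim n^{-1/2}$.

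We use Le Cam's argument in the following form. Suppose two priors have coefficients $0$ and $\beta$, and each gives mass at least $0.99$ to the model. If the probabilities of $\{|\hat\theta|>|\beta|/2\}$ under the two mixtures differ by at most $1/2$, then the worst-case error of $\hat\theta$ is at least $c|\beta|$.

It suffices to treat four terms separately, because

$$
\Phi(a,s)\le3\max\big\{a_\mu a_\pi,\ s_\mu(a_\pi\wedge s_\mu),\ s_\pi(a_\mu\wedge s_\pi),\ (s_\mu\wedge s_\pi)^2\big\}.\tag{8}
$$

This decomposition is due to Hu and Simchi-Levi (2026). To check it, assume $s_\pi\le s_\mu$. Use the first entry of the minimum in (2) if $a_\pi\le s_\mu$, and the second otherwise.

### 4.1. Trees with uniform covariates

We use a sparse version of the cellwise mixtures of Robins et al. (2009). Split the cube into $D\ge n$ equal slabs along $x_1$. Make each slab *active* independently with probability $p$, and put $\pi=\ell=0$ on inactive slabs. For $u,v\le1/4$, and independent uniform signs $\sigma,\sigma'$ on each active slab, define two priors:

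$$
\begin{array}{lll}
\text{prior 0:}&(\pi,\ell)=(u\sigma,v\sigma'),&\beta=0;\\
\text{prior 1:}&(\pi,\ell)=(u\sigma,v\sigma),&\beta=-puv/(1-pu^2).
\end{array}
$$

Consider a slab containing $j$ observations. Let $L_0,L_1$ be the mixture densities of their labels with respect to uniform signs. The choice of $\beta$ gives $L_0=L_1$ for $j\le1$.

Every factor (7) lies in $[1/3,2]$. Replacing $\beta$ by zero changes $L_1$ by at most $j2^j|\beta|$. After this replacement, $L_1-L_0$ equals $p$ times the product of the odd parts of $\prod_i(1+t_iu)$ and $\prod_i(1+y_iv)$, as polynomials in $u$ and $v$. These odd parts are bounded by $j2^ju$ and $j2^jv$.

The squared Hellinger distance for this slab is consequently at most $C^j(puv)^2\mathbf 1\{j\ge2\}$. Slabs are independent given the covariates, so the squared Hellinger distance between the full mixtures is at most

$$
D(puv)^2\sum_{j\ge2}\frac{(2Cn/D)^j}{j!}\lesssim\frac{n^2(puv)^2}{D}.\tag{9}
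$$

Write $s_q=s_q(D)$. For the four terms of (8), take $(p_0,u_0,v_0)$ to be, respectively,

$$
(1,a_\pi,a_\mu),\quad
\Big(s_\mu^2,1\wedge\frac{a_\pi}{s_\mu},1\Big),\quad
\Big(s_\pi^2,1,1\wedge\frac{a_\mu}{s_\pi}\Big),\quad
\big((s_\mu\wedge s_\pi)^2,1,1\big).
$$

In each case, $p_0u_0v_0$ equals the corresponding term. Set $p=p_0/300$ and $v=v_0/4$. Choose $u\le u_0/4$ as large as possible subject to $puv\le c\sqrt D/n$. For small $c$, (9) makes the total variation distance at most $1/2$.

By Markov's inequality, at most $p_0D/3$ slabs are active with probability at least $0.99$. On this event, both nuisances are trees with at most $1\vee p_0D$ leaves, and

$$
\|\pi\|_2\le\sqrt{p_0}\,u_0,\qquad\|\mu\|_2\le\sqrt{p_0}\,v_0 .
$$

In all four cases, each nuisance $q$ either belongs to $\mathsf T_{k_q}$ or lies within $a_q$ of zero. Therefore

$$
\mathfrak r\gtrsim\Phi_D\wedge(\sqrt D/n)\qquad\text{for every integer }D\ge n.\tag{10}
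$$

Let $D_0\ge n$ be the least integer with $\Phi_{D_0}\le\sqrt{D_0}/n$. Then $\rho\le2\sqrt{D_0}/n$. Use the parametric bound if $D_0=n$, and (10) at $D_0-1$ otherwise. This completes the proof of Theorem 1. ∎

The first of the four cases used only $0\in\mathcal G_q$. With $D=n^2$, it gives $\mathfrak r\gtrsim a_\mu a_\pi$ for all the learners in this paper.

### 4.2. Trees with an unknown covariate law

Unlabeled uniform covariates carry no information, so Theorem 1 supplies every term of $\rho_N$ except $k/N$. That term matters only when $N\le n^2$. We prove it even when all $N$ points are labeled.

The proof has two steps. We first construct priors that cannot be distinguished from ranks and labels, by a form of moment matching (compare Lepski et al., 1999). We then choose a covariate law under which the given estimator uses only ranks and labels. This use of Ramsey's theorem comes from decision tree complexity (Moran et al., 1985).

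A *pattern* is a step function $(\pi,\ell):[0,1]\to[-1/2,1/2]^2$ with finitely many rational breakpoints.

**Lemma 5** *For every $J\ge1$, there are finitely many patterns and a constant $c_J>0$ with the following property. For each $p\in(0,1)$, there are two distributions on these patterns and the zero pattern, each giving zero a mass of at least $1-p$. Use $\beta=0$ with the first and $\beta=c_Jp$ with the second. Then, for every $j\le J$, the labels of $j$ independent uniform points, drawn from (7) and read from left to right, have the same law under both mixtures.*

**Proof.** For a step path $\gamma=(\pi,\ell,\omega):[0,1]\to\mathbb R^3$ with rational breakpoints, let $F(\gamma)$ be the finite vector with entries

$$
j!\int_{z_1<\dots<z_j}\prod_{i=1}^j\frac{1+t_i\pi(z_i)+y_i\ell(z_i)+t_iy_i\omega(z_i)}4\,dz,
$$

indexed by $j\le J$ and by label sequences. For a path arising from (7), these are the probabilities in the statement.

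Let $\Sigma=\{(x,y,xy):|x|,|y|\le1/2\}$. Paths in $\Sigma$ are exactly the patterns with $\beta=0$. Let $\mathcal A$ be the affine span of their images under $F$. We claim that $F(\gamma)\in\mathcal A$ for *every* step path $\gamma$.

First suppose that $\gamma$ takes values in $\operatorname{conv}\Sigma$. By alternating rapidly between points of $\Sigma$, we can write it as a weak $L_2$ limit of step paths in $\Sigma$. Tensor products of bounded weakly convergent sequences converge weakly, so the values of $F$ converge. Since $\mathcal A$ is closed, it contains $F(\gamma)$.

Next, $\operatorname{conv}\Sigma$ has nonempty interior, and for fixed breakpoints $F$ is polynomial in the values of the path. An affine function vanishing on $\mathcal A$, composed with $F$, is thus a polynomial vanishing on an open set. It vanishes identically, which proves the claim.

Choose paths $\gamma_1,\dots,\gamma_r$ in $\Sigma$ whose images form an affine basis of $\mathcal A$, and let $\gamma_0=0$. Obtain $\gamma_i^\beta$ by adding $\beta(1-\pi^2)$ to the third coordinate of $\gamma_i$. We seek a probability vector $w$ such that

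$$
\sum_{i=1}^rw_iF(\gamma_i^\beta)=\frac1r\sum_{i=1}^rF(\gamma_i)+\frac{1-p}{p}\{F(\gamma_0)-F(\gamma_0^\beta)\}.\tag{11}
$$

By the claim, the right side and all the $F(\gamma_i^\beta)$ lie in $\mathcal A$. Also, $F(\gamma_i^\beta)=F(\gamma_i)+O_J(\beta)$. For small $\beta$, these $r$ vectors still form an affine basis. The barycentric coordinates of the right side are then $1/r+O_J(\beta/p)$, which are positive when $\beta=c_Jp$ and $c_J$ is small.

Give mass $1-p$ to $\gamma_0$. Give pattern $i$ mass $p/r$ in the first distribution and mass $pw_i$ in the second. Equation (11) is the required equality. ∎

Take $J=\lceil2/\epsilon\rceil$, and divide $[0,1]$ into $D=\lceil100N^{1+1/J}\rceil$ equal cells. Under each prior, place an independent rescaled pattern from Lemma 5 in every cell. Choose $p=c'_J(1\wedge k/D)$ with $c_J'$ small. By Markov's inequality, both nuisances have at most $k$ constant pieces with probability at least $0.99$. The two coefficients differ by

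$$
\beta=c_Jp\ge c_\epsilon n^{-\epsilon}(1\wedge k/N).
$$

Draw $N$ latent uniform points, and label them by (7). The probability that some cell contains more than $J$ points is at most $N^{J+1}/D^J\le0.01$. Given cell counts that are all at most $J$, the sorted label sequence has the same law under both priors. The ranking permutation is uniform and independent of that sequence. So the two joint laws of ranks and labels are within $0.01$ in total variation.

Now fix an estimator, and consider the test $\mathbf 1\{|\hat\theta|>\beta/2\}$. Choose an infinite increasing sequence of disjoint intervals in $[0,1]$, and form the corresponding slabs along $x_1$.

Given $N$ distinct slabs, an assignment of the observations to them, and a label sequence, consider the probability that the test rejects when each covariate is uniform on its slab. Round this probability to a multiple of $0.01$. Color each set of $N$ slabs by the list of these rounded values, indexed by permutations and label sequences. There are finitely many colors. By Ramsey's theorem, there is an infinite family of slabs whose $N$-element subsets all have the same color.

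Choose $L\ge100N^2$ such that every possible breakpoint in the latent construction is a multiple of $1/L$. Take $L$ slabs from this family, and let $\nu$ be the equal mixture of their uniform laws. Map the $i$th latent interval of length $1/L$ to the $i$th slab, carrying over the nuisance values. Extend the nuisances across the gaps without adding jumps. Both priors then give mass at least $0.99$ to $\mathcal P_\nu$.

The observations fall in distinct slabs except with probability $0.01$. When they do, the conditional rejection probability is within $0.01$ of a fixed function of ranks and labels. The rejection probabilities under the two mixtures therefore differ by less than $0.1$. Le Cam's argument completes the proof of Theorem 2. ∎

### 4.3. Networks, and trees with many covariates

We use the second-moment method familiar from sparse regression (Ingster et al., 2010). Since (7) contains the product $\pi\ell$, we must hide both a random function and its square.

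**Lemma 6** *Let $Z$ be a random function with $\|Z\|_\infty\le\Lambda$, where $\Lambda\ge1$, and let $\kappa\in[1/3,1]$. Suppose that, for an independent copy $Z'$ and all $0\le\lambda\le\lambda_0$,*

$$
\mathbb Ee^{\lambda\langle Z,Z'\rangle}\le6,\qquad
\mathbb Ee^{\lambda\langle Z^2-\kappa,Z'^2-\kappa\rangle}\le6.\tag{12}
$$

*Let $0\le u,v\le\frac14\min\{1/\Lambda,\sqrt{\lambda_0/n}\}$ and $\beta=-\kappa uv/(1-\kappa u^2)$. If $\mathcal P_{\rm unif}$ contains the law (7) with all parameters zero, and the laws with coefficient $\beta$ and $(\pi,\ell)=(uZ,vZ)$, then $\mathfrak r\gtrsim uv$.*

**Proof.** In (7), $\omega=w(Z^2-\kappa)$ with $w=uv/(1-\kappa u^2)\le u$. Let $P_0$ be the law of the sample with all parameters zero, and let $P_1$ be the mixture over $Z$. Then

$$
\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2
=\mathbb E\big\{1+(u^2+v^2)\langle Z,Z'\rangle+w^2\langle Z^2-\kappa,Z'^2-\kappa\rangle\big\}^{2n}.
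$$

The expression in braces is nonnegative, being an inner product of two densities. By $1+x\le e^x$, the Cauchy–Schwarz inequality and (12), the expectation is at most 6. Hence $P_1(E)^2\le6P_0(E)$ for every event $E$.

Take $E=\{|\hat\theta|>|\beta|/2\}$. Either $P_0(E)\ge1/24$ or $P_1(E)\le1/2$. In both cases the worst-case error is at least $c|\beta|\gtrsim uv$. ∎

**Lemma 7** *For $k\ge24$, there is a random function satisfying the assumptions of Lemma 6 on $Z$ in each of the following cases.*

*(i) If $d\ge2$: a one-hidden-layer ReLU network with at most $k$ units, with $\Lambda=C\log k$ and $\lambda_0=ck/\log^3k$.*

*(ii) If $d\ge(\log_2k)^2$: a tree with at most $k$ leaves, with $\Lambda=1$ and $\lambda_0=k/6$.*

**Proof of (i).** We add up thin oscillating strips with random directions. Only the first two coordinates are used.

Let $r=\lfloor k/12\rfloor$. Let $\varphi$ be the continuous, odd, 1-periodic, piecewise linear function supported on $[-1/(2r),1/(2r)]$ modulo 1, with interior knots at $\pm1/(4r)$, where it equals $\pm1$. Put $\psi=\varphi^2-1/(3r)$. Both $\varphi$ and $\psi$ have mean zero.

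For a periodic function $f$ and $z=(\alpha,\tau)$, write $f_z(x)=f(x_2-\alpha x_1-\tau)$. Let $z,z_1,\dots,z_r$ be independent and uniform on $[0,1]^2$, and define

$$
Z_j=\sum_{i\le j}\varphi_{z_i},\qquad Z=Z_r,\qquad h=Z^2-1/3 .
$$

On the square, each $\varphi_z$ consists of at most three bumps, each a combination of four ReLUs. Thus $Z$ has at most $k$ units. Moreover,

$$
h=\sum_{j\le r}(2Z_{j-1}\varphi_{z_j}+\psi_{z_j})\tag{13}
$$

is a sum of martingale differences at every $x$.

*Step 1: a Bessel inequality.* The following estimate is of the kind used for ridgelets (Candès, 1999). For real $g\in L_2([0,1]^2)$, let $g_l(x_1)$ be its $l$th Fourier coefficient in $x_2$, and let $G_l$ be the Fourier transform of $g_l\mathbf 1_{[0,1]}$. If $f$ has mean zero, Parseval's identity in $\tau$ and Plancherel's identity give

$$
\mathbb E_z\langle g,f_z\rangle^2
=\sum_{l\ne0}|\hat f_l|^2\int_0^1|G_{-l}(l\alpha)|^2d\alpha
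\le\sum_{l\ne0}\frac{|\hat f_l|^2\|g_l\|_2^2}{|l|}.
$$

The support and zero mean of $\varphi$ imply $|\hat\varphi_l|\lesssim\min\{1/r,|l|/r^2\}$. Also, $|\hat\psi_l|\le1/r$ and $\sum_l|\hat\psi_l|^2\le1/r$. Consequently, for all $g$ and $z'$,

$$
\mathbb E_z\langle g,\varphi_z\rangle^2\lesssim\frac{\|g\|_2^2}{r^3},\qquad
\mathbb E_z\langle\psi_{z'},\psi_z\rangle^2\le\sum_{l\ne0}\frac{|\hat\psi_l|^4}{|l|}\lesssim\frac{\log r}{r^4}.\tag{14}
$$

*Step 2: a good event.* We have $\mathbb EZ_j(x)^2\le1/3$ and $\|\psi_z\|_2^2\le1/r$. For each fixed $z$, orthogonality of the terms in (13), together with (14), gives

$$
\mathbb E\langle h,\psi_z\rangle^2\lesssim r\Big(\frac1{r^4}+\frac{\log r}{r^4}\Big)\lesssim\frac{\log r}{r^3}.
$$

At each $x$, the sum $\sum_j|\varphi_{z_j}(x)|$ has independent terms in $[0,1]$ and mean at most 1. It exceeds $t$ with probability at most $e^{2-t}$. It is also $O(r^2)$-Lipschitz in $x$.

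Markov's inequality and a union bound over a grid of $O(r^4)$ points now show that, for large $C$, the event

$$
\sup_x\sum_j|\varphi_{z_j}(x)|\le\Lambda=C\log k,\qquad
\mathbb E_z\langle h,\psi_z\rangle^2\le\Lambda/r^3\tag{15}
$$

has probability at least $1/2$. Our random function is $Z$ conditioned on (15), with $\kappa=1/3$.

*Step 3: exponential moments.* Fix $Z$ satisfying (15), and generate an unconditioned copy $Z'$. Define

$$
\xi_j=2\langle hZ'_{j-1},\varphi_{z'_j}\rangle\mathbf 1\{\|Z'_{j-1}\|_\infty\le\Lambda\}+\langle h,\psi_{z'_j}\rangle .
$$

These are martingale differences with $|\xi_j|\lesssim\Lambda^3/r$. By (14) and (15), their conditional variances are $O(\Lambda^6/r^3)$.

For $0\le\lambda\le cr/\Lambda^3$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$
\mathbb E\exp\Big(\lambda\sum_j\xi_j\Big)\le\exp(C\lambda^2\Lambda^6/r^2)\le e .
$$

When the copy satisfies (15), $\sum_j\xi_j=\langle h,h'\rangle$. Conditioning on that event costs a factor of at most 2, which proves the second bound in (12). The first follows in the same way from $\xi_j=\langle Z,\varphi_{z'_j}\rangle$. ∎

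**Proof of (ii).** Let $H=\lfloor\log_2k\rfloor$. Reserve $H$ disjoint pools of $H$ coordinates, one pool for each depth. Build a complete tree of depth $H$ in which each node independently picks a uniform coordinate from its pool and splits at $1/2$. Give the leaves independent uniform signs. Then $Z^2=1$, so the second bound in (12) holds with $\kappa=1$.

For two such trees, let $A$ be the matrix of volumes of intersections of their leaves. Then $\langle Z,Z'\rangle=\sigma^\top A\sigma'$, where $\sigma,\sigma'$ are the leaf signs. All row and column sums of $A$ equal $2^{-H}$, so $\|A\|_{\rm op}\le2^{-H}$.

Compare the moment generating function of each sign vector with that of a standard Gaussian vector. For $\lambda\le2^H/3$, this gives

$$
\mathbb E_{\sigma,\sigma'}e^{\lambda\sigma^\top A\sigma'}
\le\det(I-\lambda^2A^\top A)^{-1/2}\le e^{W_H/9},\qquad W_H=4^H\|A\|_F^2 .
$$

Define $W_j$ in the same way for a pair of subtrees of depth $j$, so that $W_0=1$. With probability $1/H$, the two roots choose the same coordinate, and $W_j$ is the sum of two independent copies of $W_{j-1}$. Otherwise, it is the average of four possibly dependent copies.

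By Jensen's inequality, $m_j=\mathbb Ee^{W_j/9}$ satisfies

$$
m_j-1\le(m_{j-1}-1)(1+m_{j-1}/H).
$$

Since $e^2(e^{1/9}-1)<1$, induction gives $m_j-1\le(1+2/H)^j(e^{1/9}-1)<1$ for all $j\le H$. This proves the first bound in (12), because $2^H/3\ge k/6$. ∎

**Proof of Theorem 3.** The terms $n^{-1/2}$ and $a_\mu a_\pi$ were obtained above. Write $s_q=s_q(n)$. For the other three terms of (8), take $(k,u_0,v_0)$ to be, respectively,

$$
(k_\mu\wedge n,\ a_\pi\wedge s_\mu,\ s_\mu),\qquad
(k_\pi\wedge n,\ s_\pi,\ a_\mu\wedge s_\pi),
$$

$$
(k_\mu\wedge k_\pi\wedge n,\ s_\mu\wedge s_\pi,\ s_\mu\wedge s_\pi).
$$

Each term equals $u_0v_0$, and $u_0,v_0\le\sqrt{k/n}$. If $k<24$, the parametric bound covers it.

Otherwise, take $Z$ from Lemma 7 and put $(u,v)=\eta(u_0,v_0)$. Here $\eta=c(\log n)^{-3/2}$ for networks and $\eta=c$ for trees. For small $c$, these amplitudes are allowed in Lemma 6.

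The nuisances are $\pi=uZ$ and $\mu=(v-\beta u)Z$, with sup norms at most $u_0$ and $v_0$. In each case, each nuisance $q$ either belongs to $\mathcal G_q$ or lies within $a_q$ of zero. Lemma 6 gives $\mathfrak r\gtrsim\eta^2u_0v_0$, and (8) finishes the proof. ∎
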